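\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lcomp}{L_{\textup{compress-first}}}

\begin{document}
\sloppy

\title{Coding Before Compressing: The Optimal Shuffle for the
Compressed CDC Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed coded distributed computing (compressed CDC) shuffles the
intermediate values of MapReduce jobs with linear aggregation in two steps.
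It compresses values of the same output function, and then codes across the
compressed packets of different functions. We ask what this order of
operations costs. We consider $K$ nodes on a broadcast link, with arbitrary
Map outputs and one reducer per function. We study the symmetric placements
in which every set of $a$ nodes hosts equally many jobs, and every $r$ hosts
of a job share one batch of its files. Compressed CDC uses $a=r+1$. For
these placements, we prove that the minimum communication load is exactly
$\frac{a-r+1}{r}-\frac{a}{rK}$. It is attained by a one-round linear scheme
that codes first and compresses second, and no nonlinear or interactive
scheme does better. On the placement of compressed CDC, this reduces the
load by a factor that tends to $\frac{r+1}{2}$ as $K$ grows. We also find
the minimum load of the schemes that compress first. On these placements
they lose a factor smaller than $e$, and the constant $e$ is sharp. The
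converse extends the CDC lower bound from messages to sums, by revealing
each sum at a stopping time of a random ordering of the nodes.
\end{abstract}

\section{Introduction}
Data shuffling takes a large share of the running time of distributed
computing jobs. When each output of a job is a sum over its input files, as
in gradient computation, two techniques reduce the traffic. The first is
\emph{compression}: a node merges values of the same output function before
sending them, as the combiner of MapReduce does~\cite{mapreduce}. The second
is \emph{coding}: when each file is mapped at $r$ nodes, coded distributed
computing (CDC) mixes values of different functions so that one transmission
serves $r$ receivers~\cite{cdc}.

Li, Maddah-Ali, and Avestimehr~\cite{ccdc} joined the two techniques in
compressed CDC (see also the journal version~\cite{ccdcj}). Their scheme
spreads each job over $r+1$ of the $K$ nodes and stores each file on $r$ of
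them. It sums the values within each batch of files, and delivers the batch
sums by CDC. The resulting communication load is
\begin{align}
L_{\textup{compressed CDC}}=\frac{(K-r)(r+1)}{rK}. \label{eq:ccdc}
\end{align}
Lower bounds were left as future work in~\cite{ccdc}. Konstantinidis and
Ramamoorthy~\cite{camr} later reached the same load with far fewer jobs, by
a scheme called CAMR.

Both schemes compress first and code second. The multicast code treats the
compressed packets as unrelated messages, so a receiver recovers several of
them although it wants only their sum. In this paper, we ask whether this
order loses anything, even with the best possible compressor and the best
possible code.

We answer the question for the placement of~\cite{ccdc}, and for its
extension in which each job is spread symmetrically over any number
$a\geq r$ of hosts. On these placements it is optimal to \emph{reverse} the
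order. We first code across functions, so that all the summands wanted by a
receiver align. The coded packets are too spread out for any one node to
compute, but they are sums over the files, and we compress these sums
instead of the original outputs. For $a=r+1$, the load falls from
\eqref{eq:ccdc} to $\frac{2K-r-1}{rK}$, with the same files on the same
nodes and the same number of jobs. For large $K$, this is about $2/r$,
whereas \eqref{eq:ccdc} is about $1+1/r$.

We prove a matching converse, which allows nonlinear codes and any number of
rounds. We then characterize the best load of the schemes that compress
first, on the same placements. It is strictly larger except in three
boundary cases, and the supremum of its ratio to the optimum is $e$.
Throughout, the placement is given and we optimize the shuffle.

\subsection*{Other Related Work}
Our scheme is built from known coding tools. Its compression step is the
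idea of communication-efficient gradient coding~\cite{yeabbe,jahani}, where
one master recovers a sum whose terms are each known to $r$ workers. Its
coding step uses polynomials with prescribed zeros, as in~\cite{jahani}, and
is close to the MDS index codes obtained from local
colorings~\cite{local}. Recovering a sum without its summands goes back to
K\"orner and Marton~\cite{km}.

Our converse builds on the induction over subsets of nodes in~\cite{cdc},
which was developed into a general bound for exchanging independent messages
in~\cite{yu,umbrella}. We handle interaction by an inequality of Csisz\'ar
and Narayan~\cite{cn}. The new step is to delay the conditioning on each
demanded sum until a stopping time.

Compressed CDC has been studied for heterogeneous systems in~\cite{deng},
and linear dependence among Map outputs is exploited in~\cite{horii}.
Decentralized computation in which all nodes want the same linear
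combinations is studied in~\cite{chen}. Here each node wants different sums.

\section{Motivating Example}\label{sec:example}
We use the four-node example of~\cite{ccdc}. There are four jobs, and we
number them so that job $k$ is hosted by the three nodes other than
Node~$k$. Each job has three batches of files, one on each pair of its
hosts. Every node reduces one $T$-bit sum for each job, so there are $16$
outputs.

The three hosts of a job finish their own outputs for that job by one CDC
exchange of $3T/2$ bits. This takes $6T$ bits over the four jobs. It remains
to deliver to each Node~$k$ its output for job $k$, which is
\[
\textstyle\sum_{l\neq k}u_{k,l}.
\]
Here $u_{k,l}$ is the contribution of the batch that host $l$ lacks. It is
known to the two nodes outside $\{k,l\}$.

\subsubsection{Compressing first}
Compressed CDC delivers all twelve packets $u_{k,l}$, with a multicast gain
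of two. This takes another $6T$ bits, so its load is
$\frac{12}{16}=\frac34$.

\subsubsection{Coding first}
Let $T=4$, write $\F_4=\{\alpha_1,\dots,\alpha_4\}$, and regard each
$u_{k,l}$ as a vector in $\F_4^2$. We code all twelve packets into the
polynomial
\begin{align}
\mathbf{Y}(x)=\sum_{k\neq l}u_{k,l}\,
\frac{x-\alpha_l}{\alpha_k-\alpha_l}. \label{eq:exY}
\end{align}
Consider $\mathbf{Y}(\alpha_1)$. The three packets $u_{1,l}$ have
coefficient one, the three packets $u_{k,1}$ have coefficient zero, and
Node~1 knows the other six. So Node~1 obtains its sum from $\mathbf{Y}$, and
likewise for the other nodes.

No node can compute $\mathbf{Y}$ alone, so the nodes compress it jointly. If
$u_{k,l}$ is known to Nodes $i$ and $i'$, they write it in the form
$\lambda_i(1,\alpha_i)+\lambda_{i'}(1,\alpha_{i'})$. Node~$i$ forms a scalar
polynomial $Y_i$ from \eqref{eq:exY} by keeping the six packets it knows and
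replacing each by its coefficient $\lambda_i$. Then
$\mathbf{Y}=\sum_i(1,\alpha_i)Y_i$. Each $Y_i$ has two coefficients in
$\F_4$, which is $T$ bits. Broadcasting all four takes $4T$ bits, and the
load is $\frac{10}{16}=\frac58$.

Our results show that $\frac58$ is optimal for this placement, and that no
scheme that compresses first goes below $\frac34$.

\section{Problem Formulation and Main Results}
We follow the model of~\cite{ccdc}, and write $[K]=\{1,\dots,K\}$. There are
$J$ jobs with $N$ files each, and every node reduces the same number of
output functions of each job. By concatenating the functions of a node, we
may assume that this number is one. Thus Node~$k$ wants
\begin{align}
\phi_k^{(j)}=v_{k,1}^{(j)}+\dots+v_{k,N}^{(j)},\qquad j\in[J],
\end{align}
where $v_{k,n}^{(j)}\in\F_{2^T}$ is an intermediate value computed from file
$n$ of job $j$. The Map functions are arbitrary, so a scheme must be correct
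for every choice of the intermediate values.

\subsection{Network model}
The $K$ nodes share a noiseless broadcast link. File $n$ of job $j$ is
stored on a set of nodes $\cS_n^{(j)}$, called its \emph{holders}.

\begin{definition}[Placement]
Let $1\leq r\leq a\leq K$ and $r<K$. In an \emph{$(a,r)$-placement}, each
job $j$ has a set $\cA_j$ of $a$ \emph{hosts}. Its files are divided into
$\binom ar$ equal nonempty batches, and each $r$-subset of $\cA_j$ is the
holder set of one batch. The placement is \emph{symmetric} if every
$a$-subset of $[K]$ is the host set of the same number $\gamma\geq1$ of
jobs.
\end{definition}

In a symmetric placement, a node stores a fraction $\mu=r/K$ of all files,
and a fraction $r/a$ of each job it hosts. Compressed CDC uses the symmetric
$(r+1,r)$-placement.

\subsection{Distributed computing model}
\noindent{\bf Map phase.} Node~$i$ computes the collection $V_i$ of all
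$v_{k,n}^{(j)}$ with $i\in\cS_n^{(j)}$.

\noindent{\bf Shuffle phase.} Messages $X_1,\dots,X_M$ are broadcast in
turn. Message $X_m$ has a fixed sender $i_m$ and a fixed length of $\ell_m$
bits. It is an arbitrary function of $V_{i_m}$ and the earlier messages. A
scheme is \emph{one-round} if no message depends on earlier ones, which is
the case considered in~\cite{ccdc}.

\noindent{\bf Reduce phase.} Node~$k$ recovers
$\phi_k^{(1)},\dots,\phi_k^{(J)}$ exactly from $V_k$ and the messages.

\begin{definition}[Communication Load]
The load of a scheme is $L=(\ell_1+\dots+\ell_M)/(JKT)$. For a given
placement, $L^*$ is the infimum of $L$ over all $T$ and all schemes.
\end{definition}

\begin{definition}[Compress-First Scheme]\label{def:cf}
A scheme is \emph{compress-first} if it consists of the following steps.
\begin{enumerate}
\item \emph{Compression.} For each job $j$, node $k$, and nonempty
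$\cP\subseteq[K]\setminus\{k\}$, the nodes in $\cP$ compute a packet
$U_{k,\cP}^{(j)}$ of fixed length, possibly zero. It is an arbitrary
function of the values $v_{k,n}^{(j)}$ with $\cP\subseteq\cS_n^{(j)}$. The
packets $(U_{k,\cP}^{(j)})_{\cP}$ and $V_k$ determine $\phi_k^{(j)}$.
\item \emph{Coding.} A broadcast code, possibly nonlinear and interactive,
delivers each $U_{k,\cP}^{(j)}$ to Node~$k$. In this code, Node~$i$ uses
only the broadcast messages and the packets with $i\in\cP$. The code is
correct for arbitrary contents of the packets.
\end{enumerate}
We write $\Lcomp$ for the infimum of the loads of these schemes.
\end{definition}

This class contains compressed CDC and CAMR. It also allows any gradient
code as the compressor.

\subsection{Main Results}
Our first theorem gives the optimal load.

\begin{theorem}\label{thm:main}
For the symmetric $(a,r)$-placement on $K$ nodes,
\begin{align}
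L^*=\frac{a-r+1}{r}-\frac{a}{rK}. \label{eq:main}
\end{align}
A one-round linear scheme attains this load whenever $r\mid T$ and
$2^{T/r}\geq K$. The right side of \eqref{eq:main} is a lower bound on $L^*$
for every $(a,r)$-placement, symmetric or not.
\end{theorem}

We describe the scheme in Section~\ref{sec:scheme}, and prove the lower
bound in Section~\ref{sec:converse}.

\begin{remark}
On the placement of compressed CDC, Theorem~\ref{thm:main} gives
$L^*=\frac{2K-r-1}{rK}$, and hence
\[
L_{\textup{compressed CDC}}-L^*=\frac{(r-1)(K-r-1)}{rK}.
\]
So compressed CDC is optimal for its placement exactly when $r=1$ or
$r=K-1$. For fixed storage $\mu=r/K$ and growing $K$, its load tends to
$1-\mu$, while $L^*$ decays as $\frac{2-\mu}{\mu K}$. $\hfill\square$
\end{remark}

\begin{remark}
We can rewrite \eqref{eq:main} as
\[
L^*=\frac{K-r}{rK}+(a-r)\,\frac{K-1}{rK}.
\]
The first term is the CDC load of~\cite{cdc}, with whole jobs in the role of
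files. Each further host adds the same amount. So $a=r$ is best if a node
can store and map an entire job, and the second term is the price of
dividing each job among more nodes. $\hfill\square$
\end{remark}

Our second theorem measures the cost of compressing first. For fixed $r$,
let $\kappa(r-1)=0$, and for $b\geq r$ let
\begin{align}
\kappa(b)=\min_{1\leq p\leq r}\frac{\binom bp}{p\binom rp}.
\label{eq:kappa}
\end{align}

\begin{theorem}\label{thm:cf}
For the symmetric $(a,r)$-placement on $K$ nodes,
\begin{align}
\Lcomp=\frac{(K-a)\,\kappa(a)+a\,\kappa(a-1)}{K}. \label{eq:cf}
\end{align}
This equals $L^*$ if and only if $r=1$, $a=r$, or $a=K=r+1$. If
$\delta=a-r\geq1$, then
\begin{align}
\frac{\Lcomp}{L^*}\leq\Big(1+\frac1\delta\Big)^{\delta}<e. \label{eq:gap}
\end{align}
The ratio tends to $(1+1/\delta)^\delta$ when $\delta$ is fixed,
$r\to\infty$, and $r/K\to0$. In particular, its supremum over all symmetric
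placements of this family is $e$.
\end{theorem}

The proof is in the appendix.

\begin{remark}
For $a=r+1$, we have $\kappa(a)=\min_p\frac{a}{p(a-p)}$. Compressed CDC
corresponds to $p=r$, whereas the best choice is $p=\lfloor a/2\rfloor$.
Thus, for $1\ll r\ll K$, a better compressor lowers the load from about $1$
to about $4/r$, and reversing the order lowers it to about $2/r$.
Table~\ref{tab:loads} gives some values. $\hfill\square$
\end{remark}

\begin{table}[htbp]
\centering
\caption{Loads on the compressed CDC placement for $K=100$.}
\label{tab:loads}
\begin{tabular}{c|ccc}
$r$ & $L_{\textup{compressed CDC}}$ & $\Lcomp$ & $L^*$\\ \hline
2 & 1.470 & 1.470 & 0.985\\
4 & 1.200 & 0.804 & 0.488\\
9 & 1.011 & 0.371 & 0.211\\
19 & 0.853 & 0.171 & 0.095
\end{tabular}
\end{table}

Most of the gain survives on the smaller design of CAMR.

\begin{corollary}\label{cor:camr}
Let $r,q\geq2$ and $K=(r+1)q$. On the CAMR placement~\cite{camr}, which has
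$J=q^r$ jobs,
\[
\frac{2K-r-1}{rK}\leq L^*\leq\frac{r+1}{rK}+\frac{2(K-r-1)}{(r-1)K}.
\]
The two bounds are within a factor of $\frac{r}{r-1}$. The upper bound is
below the CAMR load \eqref{eq:ccdc} for all $r\geq3$.
\end{corollary}

\section{Description of the code-first scheme}\label{sec:scheme}
We first give a code that serves one sum to each node of a group. We then
divide the outputs among groups.

\subsection{Coding within a group}
\begin{lemma}\label{lem:group}
Let $\cG$ be a set of $g$ nodes, and let $1\leq r<g$, $r\mid T$, and
$2^{T/r}\geq g$. Suppose that each $k\in\cG$ wants one sum of $T$-bit
summands, each of which is known to at least $r$ nodes of
$\cG\setminus\{k\}$. Then a one-round linear code delivers all $g$ sums,
with each node of $\cG$ broadcasting $(g-r)T/r$ bits.
\end{lemma}

\begin{proof}
Let $\F=\F_{2^{T/r}}$, and identify $\F_{2^T}$ with $\F^r$ as an additive
group. Choose distinct elements $\alpha_i\in\F$ for $i\in\cG$. For each
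summand $u$, let $k(u)$ be its receiver, and fix a set
$\cS(u)\subseteq\cG\setminus\{k(u)\}$ of exactly $r$ nodes that know it.

\emph{Coding.} Define
\begin{align}
f_u(x)&=\prod_{l\in\cG\setminus(\cS(u)\cup\{k(u)\})}
\frac{x-\alpha_l}{\alpha_{k(u)}-\alpha_l},\\
\mathbf{Y}(x)&=\sum_u u\,f_u(x),
\end{align}
where the sum runs over the summands of all $g$ receivers. Each $f_u$ has
degree $g-r-1$.

\emph{Compression.} Let $\mathbf{w}_i=(1,\alpha_i,\dots,\alpha_i^{r-1})$.
Any $r$ of these vectors form a basis of $\F^r$. So each summand has a
unique expansion
\[
u=\sum_{i\in\cS(u)}\lambda_i(u)\,\mathbf{w}_i,\qquad\lambda_i(u)\in\F,
\]
which every node in $\cS(u)$ can compute. Node~$i$ broadcasts the $g-r$
coefficients of the scalar polynomial
\begin{align}
Y_i(x)=\sum_{u:\,i\in\cS(u)}\lambda_i(u)\,f_u(x).
\end{align}
This takes $(g-r)T/r$ bits.

\emph{Decoding.} Exchanging the order of summation gives
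$\sum_{i\in\cG}\mathbf{w}_iY_i(x)=\mathbf{Y}(x)$, so every node learns
$\mathbf{Y}$. We have $f_u(\alpha_k)=1$ if $k=k(u)$, and $f_u(\alpha_k)=0$
if $k\in\cG\setminus(\cS(u)\cup\{k(u)\})$. Therefore
\[
\mathbf{Y}(\alpha_k)=\sum_{u:\,k(u)=k}u
+\sum_{u:\,k\in\cS(u)}u\,f_u(\alpha_k).
\]
Node~$k$ knows the second sum, and obtains the first by subtraction.
\end{proof}

\subsection{Coded computing}
Consider the symmetric $(a,r)$-placement. We describe the scheme for
$\gamma=1$, so that $J=\binom Ka$. For larger $\gamma$ it is repeated. As
in~\cite{ccdc}, there are two stages.

\subsubsection{Stage 1 (serving the hosts)}
If $a=r$, each host has the whole job and nothing is sent. Otherwise, for
each job $j$ we apply Lemma~\ref{lem:group} to $\cG=\cA_j$. Host $k$ asks
for the sum of $v_{k,n}^{(j)}$ over the files it lacks, each of which is
held by $r$ other hosts. It then adds its local values to obtain
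$\phi_k^{(j)}$. In both cases,
\begin{align}
L_{\textup{stage 1}}=\frac{a(a-r)}{rK}.
\end{align}

\subsubsection{Stage 2 (serving the other nodes)}
We apply Lemma~\ref{lem:group} to every set $\cG$ of $a+1$ nodes. In $\cG$,
Node~$k$ asks for its entire output for the job hosted by
$\cG\setminus\{k\}$. Each file of that job is held by $r$ nodes of
$\cG\setminus\{k\}$, as the lemma requires. A pair $(j,k)$ with
$k\notin\cA_j$ is served exactly once, in the group $\cA_j\cup\{k\}$. There
are $J(K-a)$ such pairs, and each accounts for one message of $(a+1-r)T/r$
bits. Hence
\begin{align}
L_{\textup{stage 2}}=\frac{(K-a)(a-r+1)}{rK}.
\end{align}

The two loads add up to \eqref{eq:main}. This proves the achievability part
of Theorem~\ref{thm:main}.

\noindent{\bf Example (the two stages).} In Section~\ref{sec:example}, we
have $(K,a,r)=(4,3,2)$. Stage~1 uses four groups of three nodes and has load
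$\frac38$. Stage~2 uses the single group of all four nodes, with the
polynomial \eqref{eq:exY}, and has load $\frac14$. $\hfill\square$

\subsection{Coded computing on the CAMR placement}
Up to relabeling, the CAMR placement is the following
$(r+1,r)$-placement. The nodes are the pairs
$(i,y)\in[r+1]\times\mathbb{Z}_q$. The jobs are the words
$\sigma\in\mathbb{Z}_q^{r+1}$ with $\sum_i\sigma_i=0$, and job $\sigma$ is
hosted by the nodes $(i,\sigma_i)$.

\begin{proof}[Proof of Corollary~\ref{cor:camr}]
The lower bound is that of Theorem~\ref{thm:main}. For the upper bound, let
$T$ be a large multiple of $r(r-1)$. Stage~1 is unchanged and has load
$\frac{r+1}{rK}$.

For each word $\omega$ with $\sum_i\omega_i\neq0$, form the group
$\cG=\{(i,\omega_i):i\in[r+1]\}$. Node $(i,\omega_i)$ asks for its output
for the unique job that differs from $\omega$ only in coordinate $i$. Every
pair of a job and a non-host arises exactly once in this way. The other $r$
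nodes of $\cG$ host that job, and each of its files is missing from only one
host. So Lemma~\ref{lem:group} applies with $g=r+1$ and with $r-1$ in place
of $r$. Each of the $J(K-r-1)$ pairs costs $2T/(r-1)$ bits, which gives the
upper bound.

The lower bound, the upper bound, and \eqref{eq:ccdc} all have the form
$\frac{r+1}{rK}+\frac{K-r-1}{K}\,c$, with $c=\frac2r$, $\frac{2}{r-1}$, and
$\frac{r+1}{r}$ respectively. The two comparisons follow.
\end{proof}

\section{Converse}\label{sec:converse}
We prove the lower bound in a more general setting, which also covers the
coding step of a compress-first scheme.

A \emph{sum-exchange problem} on $K$ nodes is a finite set of
\emph{demands}. Demand $d$ has a receiver $k_d$, which wants the sum
$\phi_d$ of some summands in $\F_2^{T_d}$. Each summand belongs to only one
demand, and is known to a nonempty set of holders that excludes its
receiver. The summands take arbitrary values, and $V_i$ now denotes those
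held by Node~$i$. Schemes are defined as before, and may be interactive.

We say that a demand has \emph{type $(b,r)$}, where $b\geq r\geq1$, if the
holder sets of its summands are precisely the $r$-subsets of some set $\cC$
of $b$ nodes.

\begin{theorem}\label{thm:converse}
If each demand $d$ of a sum-exchange problem has a type $(b_d,r_d)$, then
every scheme satisfies
\begin{align}
\sum_m\ell_m\;\geq\;\sum_d\frac{b_d-r_d+1}{r_d}\,T_d.
\label{eq:converse}
\end{align}
\end{theorem}

\begin{remark}
A plain message known to $p$ nodes has type $(p,p)$, and is charged $1/p$
per bit. For one-round schemes, this case is the single-receiver case
of~\cite[Theorem~1]{umbrella}; see also~\cite{cdc,yu}. Applying that bound
to a sum, by fixing all summands but one, charges only $1/r$ per bit.
Theorem~\ref{thm:converse} gains the factor $b-r+1$. $\hfill\square$
\end{remark}

For the proof, let all summands be independent and uniform, and let
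$X=(X_1,\dots,X_M)$. Then $\sum_m\ell_m\geq H(X)$.

\subsection{Removing one node}
The following is a case of the inequality for interactive communication
in~\cite{cn}. We include its proof.

\begin{lemma}\label{lem:cn}
Let $\cR\subseteq[K]$ be nonempty, and let $Z$ be a random variable that
determines $V_i$ for every $i\notin\cR$. Then
\[
\sum_{i\in\cR}H(X\mid Z,V_i)\leq(|\cR|-1)\,H(X\mid Z).
\]
\end{lemma}

\begin{proof}
By the chain rule, it is enough to show for each $m$ that
\[
\sum_{i\in\cR}H(X_m| X_{<m},Z,V_i)\leq(|\cR|-1)H(X_m| X_{<m},Z).
\]
If $i_m\notin\cR$, both sides vanish. Otherwise the term $i=i_m$ vanishes,
and each other term is at most $H(X_m|X_{<m},Z)$.
\end{proof}

\subsection{Revealing the sums at stopping times}
We remove the nodes in a uniformly random order $\pi=(\pi_1,\dots,\pi_K)$,
chosen independently of the data. Let
$\cR_s=[K]\setminus\{\pi_1,\dots,\pi_s\}$ be the set of nodes left after $s$
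steps. A \emph{release time} for demand $d$ is a function
$\tau_d(\pi)\in[K-1]\cup\{\infty\}$ with two properties:
\begin{itemize}
\item[(a)] Whether $\tau_d\leq s$ depends only on $\pi_1,\dots,\pi_s$.
\item[(b)] If $\tau_d=s<\infty$, then $k_d\notin\cR_s$, and some summand of
$d$ has all its holders in $\cR_s$.
\end{itemize}

\begin{lemma}\label{lem:stop}
For any sum-exchange problem and any release times,
\[
H(X)\geq\sum_d T_d\sum_{s=1}^{K-1}\frac{K}{K-s}\Pr(\tau_d=s).
\]
\end{lemma}

\begin{proof}
For a fixed order $\pi$, define
\begin{align*}
Z_s&=\big(V_{\pi_1},\dots,V_{\pi_s},(\phi_d:\tau_d\leq s)\big),\\
h_s&=H(X\mid Z_s),\qquad B_s=\textstyle\sum_{d:\,\tau_d=s}T_d.
\end{align*}
By (a), these depend on $\pi$ only through $\pi_1,\dots,\pi_s$. Also
$h_0=H(X)$.

Let $0\leq s\leq K-2$ and $\Phi=(\phi_d:\tau_d=s+1)$. By (b), the receivers
of these sums are among $\pi_1,\dots,\pi_{s+1}$. So $\Phi$ is a function of
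$(X,Z_s,V_{\pi_{s+1}})$.

Again by (b), each sum in $\Phi$ has a summand that none of
$\pi_1,\dots,\pi_{s+1}$ holds. This summand belongs to no other demand, so
it appears neither in $(Z_s,V_{\pi_{s+1}})$ nor in another sum of $\Phi$.
Hence $H(\Phi\mid Z_s,V_{\pi_{s+1}})=B_{s+1}$. It follows that
\begin{align}
H(X\mid Z_s,V_{\pi_{s+1}})&=H(\Phi,X\mid Z_s,V_{\pi_{s+1}})\nonumber\\
&=B_{s+1}+h_{s+1}. \label{eq:step}
\end{align}

Given $\pi_1,\dots,\pi_s$, the node $\pi_{s+1}$ is uniform on $\cR_s$, which
has $K-s$ elements. By Lemma~\ref{lem:cn}, the left side of \eqref{eq:step}
therefore has conditional mean at most $\frac{K-s-1}{K-s}h_s$. Averaging
over $\pi$ and dividing by $K-s-1$ gives
\[
\frac{\E h_s}{K-s}\geq\frac{\E B_{s+1}}{K-s-1}+\frac{\E h_{s+1}}{K-s-1}.
\]
We add these inequalities for $s=0,\dots,K-2$, use $h_{K-1}\geq0$, and
multiply by $K$.
\end{proof}

\subsection{Choosing the release times}
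The weight $K/(K-s)$ grows with $s$. We therefore release each sum late, at
the moment when only one of its holder sets is still intact.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix a demand of type $(b,r)$, with receiver $k$ and set $\cC$. Put
$\cG=\cC\cup\{k\}$, $g=b+1$, and $t=g-r\geq1$. Let $\theta$ be the step at
which the $t$-th member of $\cG$ is removed, so that $\theta\leq K-r$. Set
$\tau=\theta$ if $k$ is among these first $t$ members, and $\tau=\infty$
otherwise. Property (a) is clear. If $\tau$ is finite, the $r$ remaining
members of $\cG$ lie in $\cC$ and form a holder set, so (b) holds.

The relative order of the members of $\cG$ is independent of the set of
positions they occupy. So the event $\{\tau<\infty\}$ has probability $t/g$,
and is independent of $\theta$. Counting sets of positions gives
\[
\Pr(K-\theta=y)=\binom yr\binom{K-1-y}{t-1}\Big/\binom Kg
\]
for $r\leq y\leq K-t$. Since $\frac1y\binom yr=\frac1r\binom{y-1}{r-1}$,
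\begin{align}
\E\frac{K}{K-\theta}
&=\frac{K}{r\binom Kg}\sum_y\binom{y-1}{r-1}\binom{K-1-y}{t-1}\nonumber\\
&=\frac{K}{r\binom Kg}\binom{K-1}{g-1}=\frac gr .
\end{align}
The second equality counts the $(g-1)$-subsets of $[K-1]$ by their $r$-th
smallest element $y$. The coefficient of $T_d$ in Lemma~\ref{lem:stop} is
thus $\frac tg\cdot\frac gr=\frac{b-r+1}{r}$, which proves
\eqref{eq:converse}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take any $(a,r)$-placement, and set $v_{k,n}^{(j)}=0$ whenever
$k\in\cS_n^{(j)}$. What remains is a sum-exchange problem in which the
output $\phi_k^{(j)}$ has $\cC=\cA_j\setminus\{k\}$. Each job gives $K-a$
demands of type $(a,r)$. If $a>r$, it also gives $a$ demands of type
$(a-1,r)$. By Theorem~\ref{thm:converse},
\[
\sum_m\ell_m\geq JT\,\frac{(K-a)(a-r+1)+a(a-r)}{r}.
\]
Dividing by $JKT$ gives the right side of \eqref{eq:main}.
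\end{proof}

\noindent{\bf Example (the effect of waiting).} In
Section~\ref{sec:example}, the output of Node~$k$ for job $k$ is released at
step $2$ if $k\in\{\pi_1,\pi_2\}$. It is charged
$\frac12\cdot\frac42\,T=T$, which matches the scheme. Releasing it as soon
as Node~$k$ is removed, as the induction of~\cite{cdc} does for messages,
would charge only $(\frac14\cdot\frac43+\frac14\cdot\frac42)T=\frac56T$.
$\hfill\square$

\section{Conclusion}
We found the optimal shuffle for the placement of compressed CDC, and for
its symmetric extension to any number of hosts per job. The optimal scheme
codes across functions and then compresses the coded sums. On these
placements, the opposite order loses a factor whose supremum is $e$.
Lemma~\ref{lem:stop} applies to every placement, and it would be interesting
to know for which other placements it is tight. Another question is how much
of the gain from reversing the order remains for nonlinear combiners such as
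the maximum.

\appendix[Communication Load of the compress-first schemes]
We prove Theorem~\ref{thm:cf}. For a job $j$ and a node $k$, let
$\cC=\cA_j\setminus\{k\}$ and $b=|\cC|$. For each job, $K-a$ nodes have
$b=a$ and $a$ nodes have $b=a-1$. If $b=r-1$, Node~$k$ holds the whole job
and needs nothing, so we assume $b\geq r$.

\emph{Lower bound.} The coding step of Definition~\ref{def:cf} solves a
sum-exchange problem in which $U_{k,\cP}^{(j)}$ is a demand of type
$(|\cP|,|\cP|)$. Fix $(j,k)$, and let $z_{\cP}T$ be the length of
$U_{k,\cP}^{(j)}$. By Theorem~\ref{thm:converse}, it suffices to show that
\begin{align}
\sum_{\cP}\frac{z_{\cP}}{|\cP|}\geq\kappa(b). \label{eq:lp}
\end{align}

Let $\cS$ be an $r$-subset of $\cC$, and let $n$ be a file of job $j$ with
holder set $\cS$. Vary $v_{k,n}^{(j)}$ and keep all other values fixed. Then
$V_k$ is constant, $\phi_k^{(j)}$ takes $2^T$ values, and only the packets
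with $\cP\subseteq\cS$ can change. Hence
$\sum_{\cP\subseteq\cS}z_{\cP}\geq1$.

A given $p$-subset of $\cC$ lies in a fraction $\binom rp/\binom bp$ of the
sets $\cS$. Averaging over $\cS$ therefore gives
\[
\sum_{p=1}^r\frac{\binom rp}{\binom bp}
\sum_{\cP\subseteq\cC,\,|\cP|=p}z_{\cP}\geq1.
\]
By \eqref{eq:kappa}, $\frac1p\geq\kappa(b)\binom rp/\binom bp$ for each
$p\in[r]$, and \eqref{eq:lp} follows.

\emph{Achievability.} We treat the pairs $(j,k)$ with $b=a$ and those with
$b=a-1$ separately. Let $p$ attain the minimum in \eqref{eq:kappa}, and put
$D=\binom rp$. Take $T$ to be a large multiple of $pD$ for both classes, and
regard the intermediate values as vectors in $\F^D$, where
$\F=\F_{2^{T/D}}$.

Fix $(j,k)$. Assign Vandermonde vectors $\mathbf{w}_{\cP}\in\F^D$ to the
$p$-subsets $\cP$ of $\cC$, so that any $D$ of them form a basis. The holder
set of a file $n$ that Node~$k$ lacks contains exactly $D$ of these subsets,
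so we can write
\[
v_{k,n}^{(j)}=\sum_{\cP\subseteq\cS_n^{(j)},\,|\cP|=p}
\lambda_{n,\cP}\,\mathbf{w}_{\cP}.
\]
Let $U_{k,\cP}^{(j)}$ be the sum of $\lambda_{n,\cP}$ over the files with
$\cP\subseteq\cS_n^{(j)}\subseteq\cC$. Then
$\sum_{\cP}U_{k,\cP}^{(j)}\mathbf{w}_{\cP}$ is the part of $\phi_k^{(j)}$
that Node~$k$ is missing. This uses $\binom bp$ packets of $T/D$ bits.

By symmetry of the placement, every pair $(k,\cP)$ with $|\cP|=p$ and
$k\notin\cP$ carries the same number of packets of the class. So these
packets can be arranged in groups on $p+1$ nodes, in which each node wants
one packet known to the other $p$. Lemma~\ref{lem:group}, with $g=p+1$ and
with $p$ in place of $r$, sends $1/p$ bits per delivered bit. Each pair
$(j,k)$ thus costs $\binom bp\frac{T}{pD}=\kappa(b)T$ bits. This proves
\eqref{eq:cf}.

\emph{Comparison with $L^*$.} Let $t=b-r+1$. A pair $(j,k)$ costs
$\kappa(b)T$ bits in \eqref{eq:cf}, and $tT/r$ bits in \eqref{eq:main}.
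Since $p\binom rp=r\binom{r-1}{p-1}$,
\begin{align}
\frac{t/r}{\kappa(b)}=\max_p\eta_p,\qquad
\eta_p=\frac{t\binom{r-1}{p-1}}{\binom bp}.
\end{align}
Mark $t$ elements of a set of size $b$, leaving $r-1$ unmarked. Then
$\eta_p$ is the probability that a uniform $p$-subset contains exactly one
marked element. This probability is zero for $p=0$ and for $p>r$.

If $t=1$, then $\eta_r=1$, and if $r=1$, then $\eta_1=1$. Otherwise every
$\eta_p$ is less than one, since a singleton can be unmarked and a larger
subset can contain two marked elements. Non-hosts have $t=a-r+1$, and hosts
have $t=a-r$. So for $r\geq2$ and $a>r$, equality with $L^*$ holds exactly
when there are no non-hosts and $a-r=1$. This gives the three cases of
equality in the theorem.

For $t\geq2$, select each of the $b$ elements independently with probability
$1/t$. Exactly one marked element is selected with probability
$(1-1/t)^{t-1}$. Conditioning on the number of selected elements shows that
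this is an average of the $\eta_p$. Hence
\begin{align}
\frac{\kappa(b)}{t/r}\leq\Big(1+\frac{1}{t-1}\Big)^{t-1}. \label{eq:ratio}
\end{align}
The right side increases with $t$, and $t\leq\delta+1$. This proves
\eqref{eq:gap}.

Finally, fix $t\geq2$ and let $r\to\infty$. Uniformly in $p\in[r]$, with
$x=p/b$,
\[
\eta_p=\frac{tp}{b}\prod_{i=1}^{t-1}\frac{b-p-i+1}{b-i}
=tx(1-x)^{t-1}+O(1/b).
\]
The main term is at most $(1-1/t)^{t-1}$, so \eqref{eq:ratio} becomes an
equality in the limit. If also $r/K\to0$, the hosts make a vanishing
contribution to both $rL^*$ and $r\Lcomp$. The non-hosts have $t=\delta+1$,
so the ratio of the two loads tends to $(1+1/\delta)^\delta$. Letting
$\delta$ grow shows that the supremum is $e$. $\hfill\square$

\begin{thebibliography}{99}
\bibitem{mapreduce} J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data
processing on large clusters,'' in \emph{Proc. USENIX OSDI}, 2004.

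\bibitem{cdc} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A
fundamental tradeoff between computation and communication in distributed
computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~109--128,
2018.

\bibitem{ccdc} S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Compressed
coded distributed computing,'' in \emph{Proc. IEEE ISIT}, 2018,
pp.~2032--2036. arXiv:1805.01993.

\bibitem{ccdcj} A.~R. Elkordy, S.~Li, M.~A. Maddah-Ali, and A.~S.
Avestimehr, ``Compressed coded distributed computing,'' \emph{IEEE Trans.
Commun.}, 2021.

\bibitem{camr} K.~Konstantinidis and A.~Ramamoorthy, ``CAMR: Coded
aggregated MapReduce,'' arXiv:1901.07418, 2019.

\bibitem{yeabbe} M.~Ye and E.~Abbe, ``Communication-computation efficient
gradient coding,'' in \emph{Proc. ICML}, 2018. arXiv:1802.03475.

\bibitem{jahani} T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal
communication-computation trade-off in heterogeneous gradient coding,''
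arXiv:2103.01589, 2021.

\bibitem{local} K.~Shanmugam, A.~G. Dimakis, and M.~Langberg, ``Local graph
coloring and index coding,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{km} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum
of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2,
pp.~219--221, 1979.

\bibitem{yu} Q.~Yu, S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``How to
optimally allocate resources for coded distributed computing?''
arXiv:1702.07297, 2017.

\bibitem{umbrella} P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella
converse for data exchange: Applied to caching, computing, and shuffling,''
arXiv:2010.10459, 2020.

\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for
multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54,
no.~6, pp.~2437--2452, 2008.

\bibitem{deng} Y.~Deng and M.~Dong, ``Design and optimization of
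heterogeneous coded distributed computing with nonuniform file
popularity,'' arXiv:2310.03142, 2023.

\bibitem{horii} S.~Horii, ``Improved computation-communication trade-off for
coded distributed computing using linear dependence of intermediate
values,'' arXiv:2005.06118, 2020.

\bibitem{chen} H.~Chen, M.~Cheng, Z.~Huang, and Y.~Wu, ``On decentralized
linearly separable computation with the minimum computation cost,''
arXiv:2401.16181, 2024.
\end{thebibliography}

\end{document}
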